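\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\op}{{\rm op}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title[Real eigenvalues of matrix polynomials]{Universal asymptotics for the number of real eigenvalues of Gaussian matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let the entries of an $N\times N$ matrix be independent copies of a centred real Gaussian polynomial, of fixed degree and with a fixed nondegenerate covariance for its coefficients. Degree one gives the real spherical ensemble. The expected number $\mu_N$ of real eigenvalues is of order $\sqrt N$. We determine the leading asymptotics of the logarithm of the probability of exactly $M$ real eigenvalues, whenever $M$ has the admissible parity and $M/\mu_N$ has a finite limit. The rate function depends on neither the degree nor the covariance, and is the one found by Forrester for the spherical ensemble. In particular, when the total number of eigenvalues is even, none is real with probability $\exp(-(\zeta(3/2)/2+{\rm o}(1))\mu_N)$. The proof is a comparison with degree one, and uses no joint eigenvalue density in higher degree.
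\end{abstract}

\maketitle

\section{Introduction}
The eigenvalues of an $N\times N$ matrix polynomial
\begin{equation}\label{P}
P(t)=A_0+tA_1+\cdots+t^DA_D
\end{equation}
are the zeros of $p(t)=\det P(t)$. Fix $D\ge1$ and a positive definite matrix $\Sigma=[\Sigma_{kl}]_{k,l=0}^D$, and let the $N^2$ vectors $((A_0)_{ab},\dots,(A_D)_{ab})$ be independent centred real Gaussians with covariance $\Sigma$. A random number $\mathcal N$ of the $DN$ eigenvalues are real. We write $p^{\rm r}_{N,M}=\PP(\mathcal N=M)$, where $M$ must have the parity of $DN$. For $D=1$ and $\Sigma$ the identity this is the real spherical ensemble \cite{EKS94,FM12}.

The mean of $\mathcal N$ has a geometrical description. Put $K(t,t')=\sum\Sigma_{kl}t^kt'^l$. Then
\begin{equation}\label{X}
X:=\frac{P(t)}{\sqrt{K(t,t)}}=\sum_{\alpha=0}^D\gamma_\alpha G_\alpha ,
\end{equation}
where the $G_\alpha$ are independent standard Gaussian (GinOE) matrices and $\gamma$ is the unit vector along $\Sigma^{1/2}(1,t,\dots,t^D)^T$. We parametrise $\gamma$ by arc length $s\in(0,\ell)$. Edelman and Kostlan \cite{EK95} showed that
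\begin{equation}\label{mu}
\mu_N:=\E\mathcal N=\frac{\ell}{\sqrt\pi}\frac{\Gamma((N+1)/2)}{\Gamma(N/2)}\sim\ell\sqrt{\frac N{2\pi}} .
\end{equation}
Later work on random matrix polynomials has treated the conditioning of real eigenvalues \cite{BK20} and the limiting global density \cite{BN21,SZ26}.

Rare values of the number of real eigenvalues have been studied in several exactly solvable ensembles. For the GinOE, Kanzieper, Poplavskyi, Timm, Tribe and Zaboronski \cite{K+16} found that $\log p^{\rm r}_{N,0}$ is asymptotic to $-\zeta(3/2)/2$ times the mean. Byun, Molag and Simm \cite{BMS25} obtained the same law for the elliptic GinOE at fixed asymmetry, and suggested that it may be universal. Forrester \cite{Fo25} found it again in the spherical ensemble. He also computed the rate function when $M$ is proportional to $\sqrt N$, the intermediate deviation regime. In units of the mean it reads
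\begin{equation}\label{I}
I(x)=\sup_{u\in\mathbb R}\big(xu-\Psi(u)\big),\qquad
\Psi(u)=\frac1{\sqrt\pi}\int_0^\infty\log\Big(1-(1-e^{2u})e^{-y^2}\Big)dy .
\end{equation}
Equivalently $\Psi(u)=-\frac12{\rm Li}_{3/2}(1-e^{2u})$, so that $I(0)=\zeta(3/2)/2$. Byun, Jalowy, Lee and Schehr \cite{BJLS25} then proved that the same $I$ governs the elliptic GinOE at fixed asymmetry, and raised the question of its universality.

Each of these results starts from a Pfaffian formula for the generating function. We know of no such formula for (\ref{P}) with $D\ge2$. Our purpose is to show that (\ref{I}) holds for the whole family nonetheless.

\begin{prop}\label{P1}
Fix $D\ge 1$ and a positive definite $\Sigma$. Let $M=M_N\ge0$ have the parity of $DN$, and suppose $M/\mu_N\to x\in[0,\infty)$. Then
\begin{equation}
\lim_{N\to\infty}\frac1{\mu_N}\log p^{\rm r}_{N,M}=-I(x).
\end{equation}
In particular, for $DN$ even, $\log p^{\rm r}_{N,0}\sim-\frac12\zeta(3/2)\mu_N$.
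\end{prop}

For example, $\Sigma={\rm diag}\big(\binom Dk\big)$ has $\ell=\pi\sqrt D$, and so $\log p^{\rm r}_{N,0}\sim-\zeta(3/2)\sqrt{\pi DN/8}$.

In Section \ref{S2} we compare the signs of $p$ on a mesh of spacing of order $N^{-1/2}$ with those of the spherical ensemble. Agreement of local statistics is not sufficient for this, because an event of probability $e^{-C\sqrt N}$ might be produced by a global change of the matrices. We show that such a change is of no help: all but a bounded number of rows can be taken to be typical. In Section \ref{S3} we bound the cost of turning two real eigenvalues into a complex pair, which allows us to pass from the mesh to exact counts. Proposition \ref{P1} is deduced in Section \ref{S4}. There we also obtain the exponential moments of linear statistics of the real eigenvalues.

\section{Comparison with the spherical ensemble on a mesh}\label{S2}
\subsection{Statement and tools}
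Fix $h>0$ and mark the sites $s_j=jh/\sqrt N<\ell$, $j=1,\dots,n$. They cut the projective line into $n$ cells, one of which contains $t=\infty$. Let $X(j)$ be (\ref{X}) at $s_j$, and put $\sigma_j=\sgn\det X(j)$ and $\rho_{ij}=\gamma(s_i)\cdot\gamma(s_j)$. The curve $\gamma$ is a smooth embedding of the projective line in projective space. Hence, with $d(i,j)$ the distance modulo $n$,
\begin{equation}\label{sep}
(1-\rho_{ij}^2)^{1/2}\ge c\,d(i,j)/\sqrt N .
\end{equation}
Throughout, $N$ is large and the constants $c,C>0$ are independent of $N$.

Fix a partition of $(0,\ell)$ into finitely many intervals $\mathcal I_a$, and functions $\varphi_a:\{\pm1\}^2\to\mathbb R$. Set
$$
F(\sigma)=\sum_a\ \sum_{j<n:\,s_j\in\mathcal I_a}\varphi_a(\sigma_j,\sigma_{j+1}).
$$
Let $f_N(\varphi)$ denote $(\pi\sqrt N)^{-1}\log\E e^F$ for the spherical ensemble, with the same $h$ and a single function $\varphi$.

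\begin{prop}\label{P2}
As $N\to\infty$,
$$
N^{-1/2}\log\E e^{F}=\sum_a|\mathcal I_a|\,f_N(\varphi_a)+{\rm o}(1).
$$
\end{prop}

We reveal the rows in the order $N,N-1,\dots,1$. Let $\mathcal F_k$ be generated by the rows of index greater than $k$ in $G=(G_0,\dots,G_D)$. Let $\Pi_k(j)$ be the orthogonal projection onto the $k$-dimensional kernel of the corresponding rows $X_{>k}(j)$. A basis $V$ of this kernel is called positive if the matrix with rows $V^T,X_{>k}(j)$ has positive determinant. With $V_k(j)$ an $\mathcal F_k$-measurable positive orthonormal basis,
\begin{equation}\label{sign}
\sigma_j=\sgn\det H_k(j),\qquad H_k(j):=X_{\le k}(j)V_k(j).
\end{equation}

We write $\|\cdot\|$ for the Hilbert--Schmidt norm, $\|\cdot\|_\op$ for the operator norm and $H^+$ for the pseudo-inverse. The following known results will be used.

\begin{itemize}
\item[(G1)] \cite[\S10.1]{HMT11} Let $H$ be standard Gaussian of size $a\times(a+b)$, with $a\ge2$, $b\ge4$. Then $\E\|H^+\|^2=a/(b-1)$. For $y\ge1$, outside probability $Cy^{-b}$, we have $\|H^+\|\le Cy\sqrt{a/b}$ and $\|H^+\|_\op\le Cy\sqrt{a+b}/b$.
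\item[(G2)] \cite[Th.~1.6]{We17} For $y>1$, the $k$-th smallest singular value of an $N\times N$ GinOE matrix exceeds $Cyk/\sqrt N$ with probability at most $e^{-cyk}$.
\item[(G3)] \cite[Th.~1]{CDP15} If jointly Gaussian vectors $g_j$ are each standard, and their joint covariance has operator norm at most $\kappa$, then $\E\prod f_j(g_j)\le\prod(\E f_j(g_j)^\kappa)^{1/\kappa}$ for $f_j\ge0$.
\item[(G4)] \cite{Ta96} Let a probability measure have positive density and relative entropy ${\rm Ent}$ with respect to a standard Gaussian vector $g$. For any order of the coordinates, it is the law of the image $\tilde g$ of $g$ under the increasing triangular (Knothe) map, and $\E|\tilde g-g|^2\le2\,{\rm Ent}$.
\end{itemize}

Given $\mathcal F_k$, the $H_k(j)$ are standard Gaussian $k\times k$ matrices. Different rows are independent, and the covariance of a given row across the sites is $[\rho_{ij}V_k(i)^TV_k(j)]$. Multiplying the blocks of a matrix by the entries of the correlation matrix $[\rho_{ij}]$ does not increase its operator norm.

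So let $\mathcal S$ be an $\mathcal F_k$-measurable set of sites with $\|\sum_{\mathcal S}\Pi_k(j)\|_\op\le\kappa$, where $\kappa\ge1$. Let $\mathcal E_j$ be an event of probability at most $q$, determined by $H_k(j)$ and possibly by an independent Gaussian matrix attached to $j$. Then (G3) gives, for $\lambda>0$,
\begin{equation}\label{BL}
\log\E\Big[\exp\Big(\lambda\sum_{j\in\mathcal S}1_{\mathcal E_j}\Big)\,\Big|\,\mathcal F_k\Big]\le nqe^{\kappa\lambda}.
\end{equation}
We also note that if covariance matrices on $\mathbb R^d$ satisfy $b\mathcal C_0\le\mathcal C\le a\mathcal C_0$, then the centred Gaussian densities satisfy
\begin{equation}\label{dens}
(b/a)^{d/2}\phi_{b\mathcal C_0}\le\phi_{\mathcal C}\le(a/b)^{d/2}\phi_{a\mathcal C_0}.
\end{equation}

Finally, let $L\ge4$ be an absolute integer constant, chosen in \S\ref{S2.4}. If $L^i\le N<L^{i+1}$, we call $L,L^2,\dots,L^{i-1},N$ the \emph{levels}. Consecutive levels have ratio in $[L,L^2)$.

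\subsection{Kernels at different sites}
\begin{lemma}\label{L1}
For $4\le k\le N$ and $i\ne j$, we have $\E\|\Pi_k(i)\Pi_k(j)\|_\op^5\le C(\sqrt k/d(i,j))^5$.
\end{lemma}

\begin{proof}
Since $n\le C\sqrt N$, we may assume $11k\le N$. Let $\tau=(1-\rho_{ij}^2)^{1/2}$. In an orthonormal basis beginning with $V_k(i)$ we have $X_{>k}(j)=[\tau H,\ T]$, where $T$ is square and $H$ is standard Gaussian and independent of $T$.

Let the columns of $U$ be the left singular vectors for the $10k$ smallest singular values of $T$. By interlacing, these singular values are at most the $11k$-th smallest singular value $\varsigma$ of $X(j)$. A unit vector $(x,y)$ in the kernel of $X_{>k}(j)$ satisfies $\tau U^THx=-U^TTy$. Therefore
$$
\|\Pi_k(i)\Pi_k(j)\|_\op\le\tau^{-1}\|(U^TH)^+\|_\op\,\|U^TT\|_\op .
$$
The last two factors are independent. By (G1) the first has $L^5$ norm at most $Ck^{-1/2}$. The second is at most $\varsigma$, which has $L^5$ norm at most $Ck/\sqrt N$ by (G2). Now use (\ref{sep}).
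\end{proof}

This decay is not summable in $d(i,j)$, and so a cancellation has to be exploited.

\begin{lemma}\label{L2}
For each $\epsilon>0$ there is a constant $C_\epsilon$, and for each level $k$ an $\mathcal F_k$-measurable set of sites $\mathcal G_k$, such that $\sum_k\E|\mathcal G_k^c|\le\epsilon n$ and
\begin{align}
\Big\|\sum_{j\in\mathcal G_k}\Pi_k(j)\Big\|_\op&\le C_\epsilon k^{0.55},\label{frame}\\
\big\|[V_k(i)^TV_k(j)1_{d(i,j)\ge r}]_{i,j\in\mathcal G_k}\big\|_\op&\le C_\epsilon r^{-1/320}\label{far}
\end{align}
for every power of two $r\ge k^{160}$.
\end{lemma}

\begin{proof}
Fix a power of two $r$ with $k^{160}\le r\le n$, and let $T_r$ have blocks $V_k(i)^TV_k(j)1_{r\le d(i,j)<2r}$. Divide the sites into arcs of between $r$ and $2r$ sites. For an arc $J$, let $T_{r,J}$ be the restriction of $T_r$ to $J$ and its two neighbours on each side. Then $\Tr T_{r,J}^4$ is a sum of ${\rm O}(r^4)$ terms
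\begin{equation}\label{cyc}
\Tr\,\Pi_k(j_1)\Pi_k(j_2)\Pi_k(j_3)\Pi_k(j_4),\qquad d(j_a,j_{a+1})\ge r\quad(j_5=j_1).
\end{equation}
By Lemma \ref{L1} each has mean ${\rm O}(k^3r^{-4})$. Those with $d(j_1,j_3)<\sqrt r$ or $d(j_2,j_4)<\sqrt r$ thus contribute ${\rm O}(k^3r^{-1/2})$ in total.

For the other terms, condition on $\mathcal F_l$ with $l=\lceil r^{1/20}\rceil$. Put
$$
\theta=\max_{a\ne b}\|\Pi_l(j_a)\Pi_l(j_b)\|_\op,\qquad \Theta=\prod_{a=1}^4\|\Pi_l(j_a)\Pi_l(j_{a+1})\|_\op .
$$
The projection $\Pi_k(j_a)$ is determined by $H_l(j_a)$. The joint law of these four matrices is within $Cl^2\theta$, in total variation, of that of independent ones. Under independence each $\Pi_k(j_a)$ averages to $(k/l)\Pi_l(j_a)$. Under either law, (\ref{cyc}) is at most $k\Theta$ in modulus. By Lemma \ref{L1} and H\"older's inequality, the mean of (\ref{cyc}) is therefore bounded by
$$
\E\big[(k^4l^{-3}+Ckl^2\theta)\Theta\big]\le C\big(k^4l^{-3}+kl^{5/2}r^{-1/2}\big)l^2r^{-4}\le Ck^4r^{-4-1/20}.
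$$
Hence $\E\|T_{r,J}\|_\op^4\le Cr^{-1/40}$.

Let $b\ge1$. Discard $J$ if $\|T_{r,J}\|_\op>br^{-1/320}$, which has probability at most $Cb^{-4}r^{-1/80}$. As $T_r$ couples each arc to at most five arcs, its norm on the remaining sites is at most $5br^{-1/320}$. Summing over powers of two gives (\ref{far}).

Also discard $j$ if the sum of $\|\Pi_k(i)\Pi_k(j)\|_\op$ over $d(i,j)<2k^{160}$ exceeds $bk^{0.55}$. By Lemma \ref{L1} this has probability at most $Cb^{-1}k^{-0.05}\log k$. The left side of (\ref{frame}) is the norm of the Gram matrix $[V_k(i)^TV_k(j)]$, so (\ref{frame}) follows from the Schur test and (\ref{far}). The discarding probabilities are summable over $r$ and over the levels, and their sum is less than $\epsilon$ for large $b$.
\end{proof}

\subsection{Stability of the kernel at one site}
Let $\tilde G$ be the image of $G$ under a map as in (G4), with the rows taken in the order $N,\dots,1$. Its rows of index greater than $k$ then also generate $\mathcal F_k$. Fix a site, omit it from the notation, and put $B=\tilde X-X$.

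Let $X'$ and $X''$ each consist of the rows of $X$ above some fixed index, and the rows of $\tilde X$ otherwise. Their kernel projections $\Pi_k',\Pi_k''$ are $\mathcal F_k$-measurable. For a level $k$ define
$$
Z_k=(1-\Pi_k')\Pi_k'',\qquad \Delta_k^2=\sum_{l\ge k}(l/k)^{2/3}\|(1-\Pi_l')\Pi_k''\|^2,
$$
the sum being over levels. Thus $\|Z_k\|\le\Delta_k$ and $\Delta_N=0$. With $l^+$ the level above $l$, we have $Z_k=\sum_{k\le l<N}\Pi'_{l^+}(1-\Pi_l')\Pi_k''$. So for any matrix $S$ with $N$ columns,
\begin{equation}\label{tail}
\|SZ_k\|\le\Delta_k\sum_{k\le l<N}(k/l)^{1/3}\|S\Pi'_{l^+}\| .
\end{equation}
We say that the orientations agree at level $k$ if $\Pi_k'V_k''$ is a positive basis for $X'$. They agree at level $N$.

\begin{lemma}\label{L3}
There is an absolute constant $C_0$, and constants $\epsilon_L,C_L$ depending only on $L$, with the following property. Let $k'<k$ be consecutive levels, and let $R,R',R''$ be the rows of $X,X',X''$ with index in $(k',k]$. Outside an event of probability $C/k'$, the conditions
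\begin{equation}\label{small}
\Delta_k\le\epsilon_L,\qquad\|B\Pi_k'\|+\|B\Pi_k''\|\le\epsilon_L\sqrt k
\end{equation}
imply
\begin{equation}\label{rec}
\Delta_{k'}\le C_0\Delta_k+C_Lk^{-1/2}\big(\|(R'-R'')\Pi_k''\|+\|BZ_k\|\big).
\end{equation}
They also imply that orientations which agree at level $k$ agree at level $k'$.
\end{lemma}

\begin{proof}
Put $H=R\Pi_k'$ and $\Pi^0=\Pi_k'-H^+H$. Given $\mathcal F_k$, the matrix $H$ is standard Gaussian on the range of $\Pi_k'$, and $\Pi^0$ projects onto a uniform $k'$-dimensional subspace of that range. Moreover $RZ_k$ is independent of $H$. Let $W$ be the stack of the matrices $(l/k)^{1/3}(1-\Pi_l')\Pi_k''$, $l\ge k$, so that $\|W\|=\Delta_k$. With absolute constants, outside probability $C/k'$,
\begin{gather*}
\|H^+\|\le C\sqrt{k/k'},\qquad\|H^+\|_\op\le C\sqrt k/k',\\
\|Z\Pi^0\|^2\le2(k'/k)\|Z\|^2\quad(Z=Z_k,\,W),\\
\|RZ\|^2\le2k\|Z\|^2\quad(Z=Z_k,\,\Pi_k''-\Pi_k'),\\
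\|H^+RZ_k\Pi^0\|\le C\|Z_k\| .
\end{gather*}
The first line is (G1). The next two follow from Chebyshev's inequality, as the left sides are positive combinations of beta, respectively $\chi^2$, variables with relative variance ${\rm O}(1/k')$. For the last line, condition also on $H$. The left side then has mean at most $\|H^+\|\|Z_k\Pi^0\|\le C\|Z_k\|$. As a function of $R(1-\Pi_k')$ it has Lipschitz constant at most $C\|Z_k\|/\sqrt{k'}$, so the Gaussian Poincar\'e inequality applies.

Assume (\ref{small}), and note that $\|\Pi_k''-\Pi_k'\|=\sqrt2\|Z_k\|$. Then $H'=R'\Pi_k'$ and $H''=R''\Pi_k''$ are within $C\epsilon_L\sqrt k$ of $H$. For small $\epsilon_L$ it follows that
\begin{equation}\label{close}
\sqrt k\|H'^+-H^+\|_\op+\|\Pi'_{k'}-\Pi^0\|_\op+\|\Pi''_{k'}-\Pi^0\|_\op\le C_L\epsilon_L .
\end{equation}
Since $\Pi_k'-\Pi'_{k'}=H'^+R'\Pi_k'$ and $R''\Pi''_{k'}=0$, we have the identity
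$$
Z_{k'}=\Big(Z_k-H'^+RZ_k-H'^+(R'-R)Z_k+H'^+(R'-R'')\Pi_k''\Big)\Pi''_{k'} .
$$
By (\ref{close}), the second term contributes at most $\|H^+RZ_k\Pi^0\|+C_L\epsilon_L\|Z_k\|$. The last two terms are covered by the bracket in (\ref{rec}). Furthermore
$$
\Delta_{k'}\le\|Z_{k'}\|+(k/k')^{1/3}\|W\Pi''_{k'}\|,\qquad\|W\Pi''_{k'}\|\le\big(\sqrt{2k'/k}+C_L\epsilon_L\big)\Delta_k .
$$
This gives (\ref{rec}), with $C_0$ absolute, once $\epsilon_L$ is small enough.

For the orientations, write $V=V_k''$ and $e=V''_{k'}$. The matrix with rows $e^TV,\ k^{-1/2}R''V$ has positive determinant, and its inverse has operator norm at most $C_L$. It is within $C_L\epsilon_L$ of the matrix with rows $(\Pi'_{k'}e)^T\Pi_k'V,\ k^{-1/2}R'\Pi_k'V$. So the latter has positive determinant too. If $\Pi_k'V$ is positive, this says that $\Pi'_{k'}e$ is positive.
\end{proof}

\subsection{Reduction to a bounded number of rows}\label{S2.4}
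Fix $L$ so that $L^{0.1}\ge C_0+2$, and put $\Phi_m=\log\E[e^F\,|\,\mathcal F_m]$. The next lemma is the main step. It converts an entropy bound into a coupling, following the method of Marton \cite{Ma96} and Talagrand \cite{Ta96}.

\begin{lemma}\label{L4}
For every $\epsilon>0$ and every sufficiently large fixed power $m$ of $L$, we have $0\le\log\E e^F-\E\Phi_m\le\epsilon n$ for large $N$.
\end{lemma}

\begin{proof}
The lower bound is Jensen's inequality. Let $\tilde G$ be the image of $G$ given by (G4) for the density $e^F/\E e^F$. Since $|F|\le Cn$, this law has ${\rm Ent}\le Cn$, and
$$
\log\E e^F=\E F(\tilde\sigma)-{\rm Ent}.
$$
Let $\hat G$ have the rows of $G$ with index greater than $m$, and those of $\tilde G$ otherwise. By the chain rule, the law of these last $m$ rows given $\mathcal F_m$ has mean relative entropy at most ${\rm Ent}$. The Gibbs variational inequality therefore gives $\E\Phi_m\ge\E F(\hat\sigma)-{\rm Ent}$. As $\epsilon$ is arbitrary, it suffices to show that the expected number of sites with $\hat\sigma_j\ne\tilde\sigma_j$ is ${\rm O}(\epsilon n)$.

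By (\ref{frame}) and (G4),
$$
\E\sum_{j\in\mathcal G_k}\|B(j)\Pi_k(j)\|^2\le C_\epsilon k^{0.55}\,\E\sum_\alpha\|\tilde G_\alpha-G_\alpha\|^2\le CC_\epsilon k^{0.55}n .
$$
So for $C_*=C_*(\epsilon)$ large, all but an expected $2\epsilon n$ sites lie in every $\mathcal G_k$ and satisfy
\begin{equation}\label{drift}
\|B\Pi_k\|\le C_*k^{0.3}\quad\text{at all levels }k.
\end{equation}
Put $C_1=2C_LC_*$. Choose a fixed level $m_0$ that is large in terms of $\epsilon$ and $C_*$, and take $m\ge m_0$. We apply Lemma \ref{L3} at all levels down to $m_0$, for two pairs $(X',X'')$. The exceptional events remove a further expected $Cn/m_0\le\epsilon n$ sites. Call the remaining sites good. At a good site, (\ref{tail}) shows that
\begin{equation}\label{BZ}
\|BZ_k\|\le CC_*k^{0.3}\Delta_k\quad\text{whenever }\|B\Pi_l'\|\le2C_*l^{0.3}\text{ for all levels }l>k .
\end{equation}

First take $(X',X'')=(X,\tilde X)$. We claim that for $k\ge m_0$,
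\begin{equation}\label{first}
\Delta_k\le C_1k^{-0.2},\qquad\|B\tilde\Pi_k\|\le2C_*k^{0.3}.
\end{equation}
The first bound implies the second, by (\ref{drift}), (\ref{BZ}) and $\|B\Pi_k''\|\le\|B\Pi_k'\|+\|BZ_k\|$. It then also implies (\ref{small}). So (\ref{rec}) gives
$$
\Delta_{k'}\le(C_0+1)\Delta_k+C_1k^{-0.2}\le C_1k'^{-0.2},
$$
and the claim follows by downward induction.

Next take $(X',X'')=(\tilde X,\hat X)$. The hypothesis of (\ref{BZ}) holds by (\ref{first}). For $k>m$ we have $\Pi_k''=\Pi_k$, so $\|(R'-R'')\Pi_k''\|\le C_*k^{0.3}$. For $k\le m$ we have $R'=R''$. In both cases the same induction reads $\Delta_{k'}\le(C_0+1)\Delta_k+C_1(mk)^{-0.1}$, and it yields
$$
\Delta_k\le C_1(mk)^{-0.1}\qquad(k\ge m_0).
$$
It also shows that the orientations agree at level $m_0$.

Let $\tilde R$ be the rows of index at most $m_0$, which are common to $\tilde X$ and $\hat X$. By (\ref{sign}),
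$$
\hat\sigma=\sgn\det\tilde R\hat V_{m_0},\qquad\tilde\sigma=\sgn\det\tilde R\tilde\Pi_{m_0}\hat V_{m_0}.
$$
The two matrices differ by at most $\|X_{\le m_0}Z_{m_0}\|+\|BZ_{m_0}\|$. Outside a further event of probability $C/m_0$, this is at most $C_2m^{-0.1}$, with $C_2$ independent of $m$. The signs can then differ only if $\tilde G$ belongs to the event $\mathcal E_j$ that $H_{m_0}(j)$ has a singular value below $2C_2m^{-0.1}$. The Gaussian probability $q$ of $\mathcal E_j$ tends to zero as $m\to\infty$.

It remains to count these sites. Apply (\ref{tail}) to the first pair, with $S$ a row vector. Together with (\ref{frame}) and Minkowski's inequality, it shows that the sum of $\tilde\Pi_{m_0}(j)$ over the good sites has operator norm at most some $\kappa\ge1$. Here $\kappa$ is independent of $m$ and $N$, because $0.55/2<1/3$.

Let $\mathcal S$ be a largest set of sites with this norm bound, chosen as a function of the rows of $\tilde G$ above $m_0$. It has at least as many elements as there are good sites, so $\E|\mathcal S^c|\le3\epsilon n$. The Gibbs inequality and (\ref{BL}) give
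$$
\E\sum_{j\in\mathcal S}1_{\mathcal E_j}(\tilde G)\le\lambda^{-1}\big({\rm Ent}+nqe^{\kappa\lambda}\big).
$$
This is less than $\epsilon n$ if first $\lambda$, and then $m$, is taken large.
\end{proof}

\subsection{Proof of Proposition \ref{P2}}
Fix $\epsilon$, and $m$ as in Lemma \ref{L4}. Let $\sigma_j^\eta=\sgn\det(H_m(j)+\eta\Xi_j)$, with independent standard Gaussian matrices $\Xi_j$. The probability that $\sigma_j^\eta\ne\sigma_j$ tends to zero with $\eta$. By (\ref{BL}) and (\ref{frame}), the conditional probability that more than $\epsilon n$ signs in $\mathcal G_m$ change is at most $e^{-C'n}$, where $C'$ is as large as we please for small $\eta$. As $|F|\le Cn$, we can fix $\eta>0$ so that replacing $\sigma$ by $\sigma^\eta$ changes $\E\Phi_m$ by ${\rm O}(\epsilon n)$.

Let $r$ be a large fixed power of two. In each $\mathcal I_a$ place windows $J$ of $r^2$ consecutive sites. We do this so that any two windows are at distance at least $r$, and only ${\rm O}(n/r)$ sites are left over. Given $\mathcal F_m$, consider the matrices $H_m(j)+\eta\Xi_j$ at the sites of $\mathcal G_m$ lying in windows. Let $\mathcal C$ be their covariance, and let $\mathcal C_0\ge\eta^2$ be obtained from it by making the windows independent. By (\ref{far}),
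$$
(1-\delta)\mathcal C_0\le\mathcal C\le(1+\delta)\mathcal C_0,\qquad\delta=2C_\epsilon r^{-1/320}\eta^{-2}.
$$
Signs are unchanged by scaling. So by (\ref{dens}) the two laws give each sign pattern the same probability, up to a factor $e^{{\rm O}(\delta m^2n)}$. Removing or restoring a site changes $F$ by ${\rm O}(1)$. Hence, for large $r$,
\begin{equation}\label{add}
\log\E e^F=\sum_J\E\Phi_J+{\rm O}(\epsilon n),\qquad\Phi_J=\log\E\big[e^{F_J(\sigma^\eta)}\,\big|\,\mathcal F_m\big],
\end{equation}
where $F_J$ contains the terms of $F$ inside $J$. Since $\eta>0$, for $J$ in $\mathcal I_a$ the variable $\Phi_J$ is a bounded, uniformly continuous function of $[\rho_{ij}V_m(i)^TV_m(j)]_{i,j\in J}$. This function depends only on $m,\eta,r$ and $\varphi_a$.

The points $\gamma(s_j)$, $j\in J$, are within ${\rm O}(1/N)$ of points with spacing $h/\sqrt N$ on a tangent great circle. Move each to its counterpart along a geodesic at unit speed. Along it $Y=X_{>m}$ almost surely has full rank, and at each point $\dot Y$ is standard Gaussian and independent of $Y$. The solution of $\dot V=-Y^+\dot YV$ remains a positive orthonormal basis of the kernel, and $\E\|\dot V\|^2\le2N$ by (G1). So the bases move by ${\rm O}(N^{-1/2})$ in mean.

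The matrices along a great circle have the law of the spherical ensemble. Thus $\E\Phi_J$ equals its value in the spherical ensemble up to ${\rm o}(1)$, uniformly in $J$. Now compare (\ref{add}) with the same formula for the spherical ensemble, choosing $m,\eta,r$ to serve for both, and let $\epsilon\to0$. \hfill$\square$

\section{Removal of pairs of real eigenvalues}\label{S3}
\subsection{Factoring out two eigenvalues}
A rotation of the homogeneous coordinates of $t$ takes (\ref{P}) to an ensemble of the same kind, with $\Sigma$ ranging over a compact set. We may therefore move any point of the projective line to $t=0$. Let $e^{-|f|_\Sigma^2/2}$ be the Gaussian weight of an entry $f$ of $P$. For a matrix of polynomials, $|\cdot|_\Sigma^2$ is summed over the entries.

The following is a version, for polynomials, of the partial Schur decompositions of \cite{EKS94,Ed97}. Let $S$ be a real $2\times2$ matrix with eigenvalues $z_1,z_2$ and characteristic polynomial $\chi_S$. Let $Q$ be a real $2\times N$ matrix polynomial of degree $D-1$, and let $Y$ be distributed as $N-2$ rows of $P$. Write $\tilde P=\sum t^k\tilde P_k$ for the matrix with rows $Q,Y$, and $\tilde p=\det\tilde P$.

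\begin{lemma}\label{L5}
For measurable $g\ge0$, with the sum over the real monic quadratic divisors $\chi$ of $p$,
\begin{equation}\label{KR}
\E\sum_{\chi|p}g(\chi,p/\chi)=c_N\,\E_Y\!\int g(\chi_S,\tilde p)\,|\tilde p(z_1)\tilde p(z_2)|\,e^{-|(t-S)Q|_\Sigma^2/2}\,dS\,dQ ,
\end{equation}
where $c_N$ does not depend on $g$. For each $\Lambda$ there is $C_\Lambda$ such that, with $g=1$, the region $|z_1|,|z_2|\le1$, $|Q|_\Sigma^2>C_\Lambda N$ contributes at most $e^{-\Lambda N}$.
\end{lemma}

\begin{proof}
Almost surely the zeros of $p$ are simple. Also no two of them share a left null vector, since that imposes $2N$ linear conditions depending on only $N+1$ parameters. So the divisors $\chi$ correspond bijectively to the solutions of
\begin{equation}\label{pair}
\sum_kS^kU^TA_k=0,\qquad U\in\mathbb R^{N\times2},\quad U^TU=1,
\end{equation}
modulo ${\rm O}(2)$, through $\chi=\chi_S$. The left side is the remainder $\mathcal R$ in $U^TP=(t-S)Q+\mathcal R$.

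Apply the coarea (Kac--Rice) formula to (\ref{pair}). By ${\rm SO}(N)$ invariance we may take $U^T=[1,0]$, and then $p=\chi_S\tilde p$. The change of variables from the first two rows of $P$ to $(Q,\mathcal R)$ has unit Jacobian. If we vary $S$ by $\Omega_1$ and $U^T$ by $[0,\Omega_2]$, then to first order $\mathcal R$ changes by $\sum_kS^k[\Omega_1,\Omega_2]\tilde P_k$. Triangularising $S$ shows that this linear map has determinant $\tilde p(z_1)\tilde p(z_2)$. This proves (\ref{KR}), also with a weight depending on $|Q|_\Sigma$.

For the last statement, write $P\equiv P_0+tP_1$ modulo $\chi$. We use the usual tail bound for the norm, (G1) for $[P_0,P_1]$, and a finite net of the $\chi$ with zeros in the unit disk. Outside probability $e^{-(\Lambda+1)N}$ they give $\|A_k\|_\op\le C\sqrt N$, and
$$
|x^TP_0|+|x^TP_1|\ge c\sqrt N\quad\text{for all such }\chi\text{ and all unit vectors }x,
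$$
with constants depending on $\Lambda$. By the Cayley--Hamilton theorem, (\ref{pair}) reads $U^TP_0+SU^TP_1=0$.

Suppose $\|S\|$ is large. Its trace and determinant are bounded. So in a suitable orthonormal basis its second row is ${\rm O}(1/\|S\|)$, while $S_{11}={\rm O}(1)$ and $|S_{12}|\ge\|S\|/2$. With $x$ the second column of $U$, the two rows of the equation give $|x^TP_0|+|x^TP_1|\le C\sqrt N/\|S\|$. Hence $\|S\|\le C$, and polynomial division gives $|Q|_\Sigma^2\le C_\Lambda N$. There are at most $(DN)^2$ divisors, so the exceptional event contributes at most $e^{-\Lambda N}$.
\end{proof}

We will use, for $f$ entire and real on the real axis,
\begin{equation}\label{sub}
\sup_{|z|\le5r}|f(z)|^2\le Cr^{-3}\int_{|z|\le6r,\ {\rm Im}\,z>0}|f(z)|^2\,{\rm Im}\,z\,d^2z .
\end{equation}
This follows from the subharmonicity of $|f|^{1/2}$ and H\"older's inequality.

\subsection{Nearby pairs}
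Let $\mathsf s=\sgn p$, regarded as a function on the real line. For two nearby real eigenvalues $a,b$, let $\mathsf s^{ab}$ be $\mathsf s$ reversed on the short projective arc between them. The next proof moves one pair with the others held fixed, and uses subharmonicity. This idea comes from separation and overcrowding estimates for Coulomb gases \cite{Am18,Th24}.

\begin{lemma}\label{L6}
Fix $h_0$ and $\Lambda$. There is $C$ such that the following hold for every measurable set $\mathcal A$ of sign functions.

{\rm(i)} If $\nu$ is the number of non-real eigenvalues within spherical distance $h_0/\sqrt N$ of a given real point, then $\E[\nu;\,\mathsf s\in\mathcal A]\le C\,\PP(\mathsf s\in\mathcal A)+e^{-\Lambda N}$.

{\rm(ii)} Let $J$ be an arc of length $h/\sqrt N$ with $h\le h_0$. The expected number of pairs of real eigenvalues $a,b\in J$ with $\mathsf s^{ab}\in\mathcal A$ is at most $Ch^3\,\PP(\mathsf s\in\mathcal A)+e^{-\Lambda N}$.
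\end{lemma}

\begin{proof}
Move the point, or $J$, to the origin. In (\ref{KR}) fix $Y$, and $Q$ with $|Q|_\Sigma^2\le C_{\Lambda+1}N$, and measure $t$ in units of $(C_{\Lambda+1}N)^{-1/2}$. The Gaussian weight of $S$ then has covariance at least the identity. It is thus a mixture of weights $e^{-\|S-S_0\|^2/2}$, and we treat these one at a time. Write
$$
S=\begin{bmatrix}x+y_1&y_2+w\\y_2-w&x-y_1\end{bmatrix},\qquad z_{1,2}=x\pm\sqrt\delta,\qquad\delta=u-v,
$$
where $u=y_1^2+y_2^2$ and $v=w^2$. The variable $x$ has weight $e^{-(x-x_0)^2}$. Independently, $(u,v)$ has weight $e^{-u-v}v^{-1/2}\psi(u,v)$. Here $\psi$ is a product of an $I_0$ Bessel function and a hyperbolic cosine, and is nondecreasing in each variable.

The resulting density $\omega$ of $\delta$ satisfies, uniformly in $S_0$,
$$
\omega(\delta')\ge c\,e^{-2|\delta-\delta'|}\omega(\delta).
$$
Indeed, to raise $\delta$ we raise $u$. To lower $\delta$, note first that by monotonicity of $\psi$ the part $v\le1$ of $\omega(\delta)$ is at most a constant times the part $1\le v\le2$. On $v\ge1$ we then raise $v$.

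It follows that for $r\ge1$ the weight of $\chi_S$ in (\ref{KR}), on the region $|z_1|,|z_2|\le6r$, is
\begin{equation}\label{wt}
e^{{\rm O}(r^2)}|f(z_1)f(z_2)|\,dx\,d\delta,\qquad f(z)={\rm const}\cdot e^{x_0z}\tilde p(z).
\end{equation}
Up to constants, $dx\,d\delta$ is ${\rm Im}\,z\,d^2z$ for a complex pair, and $|a-b|\,da\,db$ for a real pair. The sign of $\tilde p$ is $\mathsf s$ in the first case and $\mathsf s^{ab}$ in the second.

For (i) we may assume $\PP(\mathsf s\in\mathcal A)\ge e^{-\Lambda N}/(DN)$. Let $\nu(r)$ count the complex pairs in $|z|\le r$, and put $\bar\nu(r)=\E[\nu(r)\,|\,\mathsf s\in\mathcal A]$. If $f$ has at least $k$ zeros in this disk, then $\sup_{|z|\le r}|f|\le2^{-k}\sup_{|z|\le5r}|f|$. So (\ref{sub}), (\ref{wt}) and Lemma \ref{L5} give, for $1\le r\le N^{0.45}$,
$$
\E\big[\nu(r)1_{\nu(r)>k}\,\big|\,\mathsf s\in\mathcal A\big]\le e^{Cr^2}4^{-k}\bar\nu(6r)+1 .
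$$
With $k=\lfloor\bar\nu(r)/2\rfloor$ the left side is at least $\bar\nu(r)/2$. Thus, for a large constant $C'$, the inequality $\bar\nu(r)\ge C'r^2$ forces $\bar\nu(6r)\ge100\,\bar\nu(r)$. If it held at a fixed $r$, iteration would give $\bar\nu>DN$ at a radius ${\rm O}(N^{0.4})$. This is impossible, which proves (i).

For (ii), by (\ref{wt}) and (\ref{sub}) the weight of the real pairs in $J$ is at most $Ch^3$ times that of the complex pairs in a disk of fixed radius. Now apply (i), with $\Lambda+1$ in place of $\Lambda$.
\end{proof}

\subsection{Distant pairs}
Return to the mesh, with $h$ fixed. Call a cell odd if it contains an odd number of eigenvalues. The pattern $\sigma$ and the parity of $DN$ determine which cells are odd. Write $\PP(\sigma)$ for the probability of a pattern.

\begin{lemma}\label{L7}
There are $\epsilon_0>0$ and $C=C(h)$ as follows. Suppose that two odd cells of $\sigma$ enclose $k\le\epsilon_0n$ cyclically consecutive sites, and that $\sigma'$ is obtained by reversing the signs at these sites. Then $\PP(\sigma)\le C^k(\PP(\sigma')+e^{-N})$.
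\end{lemma}

\begin{proof}
Rotate so that the two cells $J,J'$ and the sites between them lie in $[-1,1]$, and no site is at infinity. Then $\PP(\sigma)$ is at most (\ref{KR}), with $g$ the indicator that $\chi$ has zeros $a\in J$, $b\in J'$ and that $\tilde p$ has pattern $\sigma'$.

This time we fix $S$ and integrate over $Q$. Its columns $y$ are independent, with weight $e^{-|(t-S)y|_\Sigma^2/2}$ of total mass $w(S)$, say. Let $\mathcal W(S,z)$ be the normalised average of $|\tilde p(z)|^21_{\sigma'}$ over $Q$ and $Y$. We claim that, for real $|x|\le1$,
\begin{equation}\label{few}
(1+\|S-x\|)^{-Cn}\,\mathcal W(x,z)\le\mathcal W(S,z)\le(1+\|S-x\|)^{Cn}\,\mathcal W(x,z),
\end{equation}
where $x$ also denotes the scalar matrix. Given $Y$, the value $\tilde p(t)$ depends on $Q$ only through its restriction to $\ker Y(t)$. After an orthogonal change of basis, $|\tilde p(z)|^21_{\sigma'}$ therefore involves at most $2n+4$ of the $N$ columns of $Q$. It is homogeneous of degree four in them. Polynomial division gives $|y|_\Sigma\le C(1+\|S\|)^D|(t-S)y|_\Sigma$. So the column covariances for $S$ and for $x$ agree within a factor $(1+\|S-x\|)^C$, and (\ref{few}) follows from (\ref{dens}).

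A matrix $S$ with eigenvalues $a,b$ is orthogonally similar to a triangular one with off-diagonal entry $v$. Integrating out the rotation turns $dS$ into a constant times $|a-b|\,da\,db\,dv$. The mass $w(S)$ is proportional to the density at zero of the remainder of a column $(f_1,f_2)$ of independent entries of $P$. This remainder is
$$
\Big(f_1(a)+v\,\frac{f_2(a)-f_2(b)}{a-b},\ f_2(b)\Big).
$$
As $\Sigma$ is nondegenerate, its covariance has determinant at least $K(a,a)K(b,b)(1+cv^2)$. Hence $w(S)^2\le w(a)w(b)/(1+cv^2)$.

Put $\Upsilon(x)=c_Nw(x)^N\mathcal W(x,x)$. By the Cauchy--Schwarz inequality and (\ref{few}),
\begin{align*}
\PP(\sigma)&\le C\sup_{|x|\le1}\Upsilon(x)\int_{J\times J'\times\mathbb R}\frac{(1+|a-b|+|v|)^{Cn}}{(1+cv^2)^{N/2}}\,|a-b|\,da\,db\,dv\\
&\le C^kN^{-2}\sup_{|x|\le1}\Upsilon(x),
\end{align*}
since $n\le C\sqrt N$ and $|a-b|\le Ck/\sqrt N$.

To bound $\Upsilon(x)$, consider the matrices with $\|S-x\|\le N^{-1/2}$ and non-real eigenvalues $z,\bar z$. The smooth function $\log w$ is invariant under orthogonal similarity, so its gradient at $x$ is a scalar matrix $\vartheta$. Together with (\ref{few}), this gives
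$$
w(S)^N\mathcal W(S,z)\ge c\,w(x)^N\,|e^{N\vartheta(z-x)}|^2\,\mathcal W(x,z).
$$
In the variable $\zeta=\sqrt N(z-x)$, the image of $dS$ is at least $cN^{-2}\,{\rm Im}\,\zeta\,d^2\zeta$ on a fixed half-disk. By (\ref{KR}), and (\ref{sub}) applied to $e^{N\vartheta(z-x)}\tilde p(z)$, we obtain
$$
cN^{-2}\Upsilon(x)\le\E[\nu;\,\sigma'],
$$
where $\nu$ counts the non-real eigenvalues within $N^{-1/2}$ of $x$. Lemma \ref{L6}(i) completes the proof.
\end{proof}

\section{Exact counts and proof of Proposition \ref{P1}}\label{S4}
\subsection{The generating function}
For the spherical ensemble, the product formulas of Forrester and Mays \cite[\S\S3.1--3.2]{FM12} read, after normalisation at $\xi=1$,
$$
\E\xi^{\mathcal N}=\xi^{N\bmod2}\prod_{l=0}^{\lfloor N/2\rfloor-1}\big(1-(1-\xi^2)\lambda_l\big),\qquad\lambda_l=\frac{\Gamma((N+1)/2)^2}{l!\,(N-1-l)!}.
$$
With $k=(N-1)/2-l$, Euler's product gives $\lambda_l=\prod_{i\ge0}\big(1-k^2/((N+1)/2+i)^2\big)$. Hence $\lambda_l\le e^{-2k^2/(N+1)}$, and $\lambda_l\to e^{-y^2}$ when $k\sim y\sqrt{N/2}$. By dominated convergence we recover, as in \cite{Fo25}, that for this ensemble
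\begin{equation}\label{sph}
\mu_N^{-1}\log\E e^{u\mathcal N}\to\Psi(u),\qquad\mu_N^{-1}\log p^{\rm r}_{N,N\bmod2}\to-I(0).
\end{equation}

\begin{prop}\label{P3}
Fix $D\ge1$ and a positive definite $\Sigma$, and let $u$ be bounded and Riemann integrable on $(0,\ell)$. With the sum taken over the arc length positions of the real eigenvalues,
$$
\lim_{N\to\infty}\frac1{\mu_N}\log\E\,e^{\sum u(s)}=\frac1\ell\int_0^\ell\Psi(u(s))\,ds .
$$
\end{prop}

\begin{proof}
Take $h\le1$. Let $\mathcal N_h$ be the number of odd cells, and put $\mathcal K=(\mathcal N-\mathcal N_h)/2$. If $\mathcal K=k$, there are at least $k$ pairs of real eigenvalues sharing a cell. Reversing the sign between such a pair preserves $\sigma$ and lowers $\mathcal K$ by one. Summing Lemma \ref{L6}(ii) over the cells gives
$$
k\,\PP(\sigma,\mathcal K=k)\le Ch^2\sqrt N\,\PP(\sigma,\mathcal K=k-1)+ne^{-\Lambda N}.
$$
We iterate this, use $\mathcal K\le DN$, and take $\Lambda$ large. For each fixed $\lambda\ge0$ the result is
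\begin{equation}\label{hidden}
\E[e^{\lambda\mathcal K};\,\sigma]\le e^{C_\lambda h^2\sqrt N}\,\PP(\sigma,\mathcal K=0)+e^{-N},
\end{equation}
with $C_\lambda$ independent of $h$ and $\sigma$.

By monotonicity it suffices to treat a step function $u$, with values $u_a$ on intervals $\mathcal I_a$. Take $\varphi_a=u_a1_{\sigma_j\ne\sigma_{j+1}}$. Then $|\sum u(s)-F|\le C(\mathcal K+1)$. There are only $2^n$ patterns, so (\ref{hidden}) gives
\begin{equation}\label{mesh}
\big|\log\E e^{\sum u(s)}-\log\E e^F\big|\le Ch^2\sqrt N+C .
\end{equation}
For the spherical ensemble, (\ref{mesh}) and (\ref{sph}) show that
\begin{equation}\label{fN}
f_N(\varphi_a)=\Psi(u_a)/\sqrt{2\pi}+{\rm O}(h^2)+{\rm o}(1).
\end{equation}
Insert this in Proposition \ref{P2}, use (\ref{mesh}) and (\ref{mu}), and let $h\to0$.
\end{proof}

Since $p^{\rm r}_{N,M}\le e^{-uM}\E e^{u\mathcal N}$ for every real $u$, this proves the upper bound in Proposition \ref{P1} for all $x\ge0$. It remains to prove the lower bound.

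\subsection{Intermediate deviations}
Let $x>0$. The function $\Psi$ is smooth, and $\Psi'$ increases strictly from $0$ to $\infty$. So $I$ is continuous on $(0,\infty)$, and the G\"artner--Ellis theorem applies to $\mathcal N/\mu_N$. Use it on the interval $(x+\epsilon,x+2\epsilon)$. It provides $M'\in[M,M+3\epsilon\mu_N]$ with
$$
\liminf_{N\to\infty}\mu_N^{-1}\log p^{\rm r}_{N,M'}\ge-I(x+\epsilon).
$$

Divide the projective line into $\lfloor x\mu_N/4\rfloor$ equal arcs, each of length ${\rm O}(N^{-1/2})$. Any $k\ge x\mu_N/2$ real eigenvalues include at least $x\mu_N/8$ pairs sharing an arc. By Lemma \ref{L6}(ii),
$$
p^{\rm r}_{N,k}\le C_x\big(p^{\rm r}_{N,k-2}+e^{-N}\big)\qquad(k\ge x\mu_N/2).
$$
Descending from $M'$ to $M$ therefore costs a factor of at most $C_x^{2\epsilon\mu_N}$. Letting $\epsilon\to0$ gives the lower bound.

\subsection{Few or no real eigenvalues}
Let $x=0$, so that $M={\rm o}(\sqrt N)$. Fix a small $h$, and $\epsilon<\epsilon_0/3$. Let $\mathcal I_1=(0,\epsilon\ell)$, and let $\mathcal I_2$ be the rest of $(0,\ell)$. Take
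$$
\varphi_1=-1_{\sigma_j\ne\sigma_{j+1}},\qquad\varphi_2=-\lambda1_{\sigma_j=-1},
$$
and let $F_1,F_2$ be the corresponding parts of $F$.

In the spherical ensemble, all signs on the mesh are positive with probability at least $cN^{-1/2}p^{\rm r}_{N,N\bmod2}$. This uses the symmetry $p\mapsto-p$ and, for odd $N$, rotation invariance to place the one real eigenvalue in the cell at infinity. So by (\ref{sph}) and Proposition \ref{P2}, for every $\lambda>0$,
$$
\mathcal Z:=\E e^{F_2}\ge e^{-(I(0)+{\rm o}(1))\mu_N}.
$$
For large $\lambda$, the patterns with more than $3\epsilon n$ negative signs contribute at most $e^{-\lambda\epsilon n}={\rm o}(\mathcal Z)$ to $\mathcal Z$. The patterns with $\mathcal N_h<M$ contribute at most $e^M\E e^{F_1+F_2}$. This is also ${\rm o}(\mathcal Z)$ by Proposition \ref{P2}, since $\limsup f_N(\varphi_1)<0$ by (\ref{fN}).

As $F_2\le0$, the patterns with $\mathcal N_h\ge M$ and at most $3\epsilon n$ negative signs thus have total probability at least $\mathcal Z/2$. There are at most $e^{C\epsilon\log(1/\epsilon)n}$ of them, and we select the most probable.

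Whenever $\mathcal N_h\ge2$, two consecutive odd cells enclose negative sites only. For even $DN$ this holds because the signs of the runs alternate around the circle. For odd $DN$ there are at least three odd cells. Two adjacent runs then lie within $\{1,\dots,n\}$ without wrapping around, and they have opposite signs.

Reversing a negative run lowers $\mathcal N_h$ by two. We repeat this until we reach a pattern $\sigma'$ with $\mathcal N_h=M$. At most $3\epsilon n$ signs have been reversed in all, so Lemma \ref{L7} gives
$$
\PP(\sigma')\ge\exp\big(-(I(0)+{\rm o}(1))\mu_N-C(h)\,\epsilon\log(1/\epsilon)\,n\big).
$$
Finally, (\ref{hidden}) with $\lambda=0$ shows that
$$
p^{\rm r}_{N,M}\ge\PP(\sigma',\mathcal K=0)\ge e^{-Ch^2\sqrt N}\big(\PP(\sigma')-e^{-N}\big).
$$
Let $N\to\infty$, then $\epsilon\to0$, and then $h\to0$. This completes the proof of Proposition \ref{P1}. \hfill$\square$

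\begin{remark}${}$\\
1.~Some nondegeneracy of $\Sigma$ is necessary. For $A_0+t^2A_2$, with $A_0,A_2$ independent GinOE matrices, $\mathcal N$ is twice the number of positive eigenvalues in the spherical ensemble. Proposition \ref{P3} with $D=1$ then gives $\mu_N^{-1}\log\E e^{u\mathcal N}\to\Psi(2u)/2$, which differs from $\Psi(u)$.\\
2.~The results do not extend to $M\gg\sqrt N$, and in particular not to the regime of $M$ proportional to $N$ that is also considered in \cite{Fo25}. Lemma \ref{L4} relies on the entropy being of order $\sqrt N$.
\end{remark}

\end{document}
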